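# A Randomized Surrogate Method that Solves Job-shop Lagrangian Duals Exactly with a Number of Subproblems Nearly Linear in the Number of Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogate methods for Lagrangian relaxation save effort by re-solving only some subproblems between multiplier updates. The surrogate subgradient method with variable target value converges in the limit, provided that a bound on the distance to an optimal multiplier is supplied. This paper obtains exact termination, with no distance bound, for a randomized surrogate method. Suppose that $I$ parts share $n$ integer capacity constraints, each part's usage is an integer bounded by $\Delta$, and an upper bound on the dual optimum is known. Then an optimal multiplier is found after an expected $I\log(2I)\,\Delta^2\,\mathrm{poly}(n,\log 2\Delta)$ single-part subproblem solutions, for arbitrary real costs. In a job shop, $\Delta=1$. Only subproblem solutions are counted, and the coordinating computation is not claimed to be polynomial. The dependence on $I$ is optimal up to the logarithm. In the worst case, methods that see only the total dual value and subgradient need $\Omega(I^2)$ subproblem solutions, and deterministic methods need $2^{n-1}$.

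## 1. Introduction

Lagrangian relaxation separates a job shop problem into one subproblem per part, and the work is usually measured by how many subproblems are solved. The surrogate subgradient method (SSG) of [2] reuses old solutions for most parts. Fang, Luh and Chen [1] combined it with the variable target value method of [3], so that the optimal dual value need not be known. Their convergence result is asymptotic. It also requires a bound on the distance to an optimal multiplier, which their implementation replaces by an estimate.

Later surrogate methods converge in the limit without such a bound ([4], [5]). Rates for reaching a given accuracy are available for parameter-free level methods [6] and for methods that sample subproblems [7]. Finite termination of the Polyak step is shown in [8] under conditions that, for bounded subproblems, exclude a duality gap.

Exact solution in general has been approached in several ways. The ellipsoid method [9] needs a number of steps that grows with the encoding length of the costs. The rounding of [10] removes this dependence when the cost is an explicit linear function, and its bound depends on the number of primal variables. The bound of [11] involves a condition number which, for a Lagrangian dual, depends on the costs. Parametric search [12] applies to a fixed number of constraints and a combinatorial subproblem algorithm.

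The closest results are [13] and [14]. The method of [13] finds a rational minimizer with a cost-independent number of oracle calls. Applied to the $nI$ resource variables of the present problem, its bound is at least quadratic in $I$, and it needs an oracle for convex envelopes that the subproblems do not directly provide. The method of [14] is nearly linear in the number of blocks, but it is approximate.

In this paper, exactness, independence of the costs, and nearly linear dependence on $I$ are obtained together, for bounded integer usage (Theorem 1). To the author's knowledge, such a bound is new. The method keeps two features of [1]: most parts are not re-solved at an update, and a target value is revised during the run. The update rule itself is different, and Section 5 shows that no deterministic rule can attain the bound.

Several tools are borrowed. The log-partition potential follows [14] and [15], lazy refreshing follows robust interior point methods [16], and dimension reduction follows [9] and [13]. The single-part procedure uses the isolation lemma ([17], [18]) and a sampling argument in the manner of [19].

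## 2. Problem Formulation

Part $i$ chooses a schedule $x_i$ from a finite nonempty set $S_i$. The problem is

$$\min \sum_{i=1}^I c_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^I a_i(x_i)\le M. \tag{2.1}$$

Relaxing the $n$ capacity constraints gives

$$q_i(\lambda)=\min_{x\in S_i}\{c_i(x)+a_i(x)\cdot\lambda\},\qquad q(\lambda)=\sum_i q_i(\lambda)-M\cdot\lambda,\qquad q^*=\sup_{\lambda\ge0}q(\lambda). \tag{2.2}$$

The costs are arbitrary real numbers. Two assumptions are made.

**(A1)** The vectors $a_i(x)$ and $M$ lie in $\mathbb Z^n$, with $\|a_i(x)\|_\infty\le\Delta$ and $\|M\|_\infty\le I\Delta$ for a known integer $\Delta\ge1$.

**(A2)** A number $u^1>q^*$ is known.

In the job shop of [1], there is one constraint for each machine type and time unit. A part whose operations are processed in sequence uses at most one machine at a time, so $\Delta=1$, and capacities may be capped at $I$. Assumption (A2) is also made in [1], and any feasible schedule provides such a number. By linear programming duality, $q^*$ is attained. It equals the optimum of the *convexified problem*, in which each part may mix schedules.

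A *subproblem solution* takes $i$ and $\lambda\ge0$ and returns a minimizer $x$ in (2.2), together with $c_i(x)$ and $a_i(x)$. This is the only access to the parts. All other computation is exact and is not counted. Unmarked norms are Euclidean, and the denominator of a rational vector is the least common denominator of its entries.

## 3. Solution Methodology

The multipliers are first confined to a box, and degeneracy is removed. A procedure is then given that evaluates the convexified cost of one part exactly. Finally, the surrogate method decides which parts to evaluate, and where.

***A. Bounding the Multipliers:*** Integrality replaces the distance bound of [1]. Put $R=n(2nI\Delta)^n(u^1-q(0))$. Computing $R$ takes $I$ subproblem solutions.

**Lemma 1.** Let $q'$ be the dual function obtained by replacing each $S_i$ by a nonempty subset. If $w\le u^1$ and $q'(\lambda)\ge w$ for some $\lambda\ge0$, then $q'(\lambda)\ge w$ for some $\lambda\in[0,R]^n$.

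*Proof.* See Appendix.

In particular, the box $[0,R]^n$ contains an optimal multiplier. Let $G=\Delta+1$ and $C=[-G,G]^n$. For every $\lambda\in\mathbb R^n$, define

$$\varphi_i(\lambda)=\min_{x\in S_i}\Big\{c_i(x)+\sum_{k=1}^n\min\big[\,G\lambda_k,\ a_{ik}(x)\lambda_k,\ a_{ik}(x)R-G(\lambda_k-R)\,\big]\Big\}. \tag{3.1}$$

If $\bar\lambda$ is the projection of $\lambda$ onto the box, then $\varphi_i(\lambda)=q_i(\bar\lambda)-G\|\lambda-\bar\lambda\|_1$. Since $IG>\|M\|_\infty$, every maximizer of $\sum_i\varphi_i(\lambda)-M\cdot\lambda$ lies in the box and is an optimal multiplier.

The function $\varphi_i$ is a minimum of finitely many affine *pieces*, with slopes in $\mathbb Z^n\cap C$. One subproblem solution gives $\varphi_i(\lambda)$ and a piece active at $\lambda$. The *model* $m_i\ge\varphi_i$ is the minimum of the pieces stored so far. It starts with the $2^n$ pieces, derived from any one schedule, whose slopes are the corners of $C$.

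The convexified cost of part $i$ is

$$v_i(y)=\max_{\lambda\in\mathbb R^n}\{\varphi_i(\lambda)-y\cdot\lambda\},\qquad y\in C. \tag{3.2}$$

Equivalently, $v_i(y)$ is the least constant term of a convex combination of pieces with slope $y$.

***B. Removing Degeneracy:*** The next lemma is used both for one part and for the whole problem.

**Lemma 2.** Let $J\ge1$ be an integer. There are numbers $Q_J\ge1\ge\sigma_J>0$ with
$$\log Q_J=O(n^3\log 2nJ),\qquad \log(1/\sigma_J)=O(n^2\log 2nJ),$$
such that every $y\in[-J,J]^n$ can be assigned a point $y'$ of this cube, with denominator at most $Q_J$, having the following properties.

(i) A polytope with vertices in $\mathbb Z^n\cap[-J,J]^n$ that contains $y'$ also contains $y$ and the ball of radius $\sigma_J$ about $y'$.

(ii) Let $\varphi$ be a minimum of finitely many affine functions with slopes in $\mathbb Z^n\cap[-J,J]^n$, and suppose $p(\lambda)=\varphi(\lambda)-y'\cdot\lambda$ is bounded above. Then $p$ has a unique maximizer $\lambda^*$, and $p(\lambda)\le p(\lambda^*)-\sigma_J\|\lambda-\lambda^*\|$. Moreover, $\lambda^*$ maximizes $\varphi(\lambda)-y\cdot\lambda$.

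*Proof.* See Appendix.

Let $M'$ be the point assigned to $M$ with $J=IG$. By linear programming duality,

$$v^*:=\min\Big\{\sum_i v_i(y_i):\ y_i\in C,\ \sum_i y_i=M'\Big\}=\max_\lambda\Big\{\sum_i\varphi_i(\lambda)-M'\cdot\lambda\Big\}. \tag{3.3}$$

Write the minimum as a linear program in the weights of the pieces. A basic optimal solution has at most $I+n$ positive weights. Hence at most $n$ parts are fractional, and they carry at most $2n$ weights. These weights solve a nonsingular integer system of order at most $2n$, with entries bounded by $G$ and a right-hand side of denominator at most $Q_{IG}$.

By Cramer's rule, (3.3) therefore has an optimal solution $(y_i^*)$ in which each $y_i^*$ has denominator at most
$$Q=Q_{IG}(2nG)^{2n}.$$
This solution is fixed for the analysis.

***C. Evaluating One Part:*** Given $i$ and $y\in C$, take $y'$ from Lemma 2 with $J=G$. Put
$$p(\lambda)=\varphi_i(\lambda)-y'\cdot\lambda,\quad p^*=\max p,\quad \sigma=\sigma_G,\quad \Gamma=2G\sqrt n,\quad D=\Gamma/\sigma .$$
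The function $p$ is $\Gamma$-Lipschitz. Let $N=O(n^2\log 2n)$ be the least integer $N\ge n$ with $(N+1)^n(1-\frac1{24n})^{N-n}\le\frac14$.

Two standard results are used.

- Suppose a concave $\Gamma$-Lipschitz function has a maximizer within distance $r$ of a known point. The ellipsoid method finds a $\delta$-optimal point with $O(n^2\log(2+\Gamma r/\delta))$ evaluations of the value and a subgradient [9].
- Suppose a convex body lies between known concentric balls of radii $r_1<r_2$. A point within total variation distance $\epsilon$ of uniform on the body can be drawn with an expected number of membership tests polynomial in $n$, $\log(r_2/r_1)$ and $1/\epsilon$ ([21], [22]).

**Procedure PART$(i,y)$**

*Step 0 (Initialization).* Set $\delta=\infty$.

*Step 1 (Test the model).* Let $\hat\lambda$ maximize $m_i(\lambda)-y'\cdot\lambda$, with value $\hat u$. Evaluate $p(\hat\lambda)$. If $p(\hat\lambda)=\hat u$, return $\hat\lambda$.

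*Step 2 (Revise the target).* Put $e=\min\{\delta,\hat u-p(\hat\lambda)\}$. Either $\hat\lambda$ or the previous $\bar\lambda$ is known to be $e$-optimal, and so lies within $e/\sigma$ of the maximizer. Reset $\delta=e/(16D^2)$, and use the ellipsoid method to find a $\delta$-optimal point $\bar\lambda$. Set $w=p(\bar\lambda)-\delta$.

*Step 3 (Sample).* Perform $N$ independent trials as follows, and then go to Step 1.

- Draw independent points $\nu,\nu'$ from $\Lambda=\{p\ge w\}$, each within total variation distance $1/(8N)$ of uniform.
- Put $\lambda_0=\nu+(\nu-\nu')/n$ and $H=w-p(\lambda_0)$.
- If $H>0$, draw $\varrho$ uniformly from $[\frac{H}{16nG},\frac{H}{8nG}]$ and $r$ uniformly from $[-1,1]^n$. Store a piece active at $\lambda_0+\varrho r$.

**Proposition 1.** PART$(i,y)$ stops with probability one, after an expected $\Delta^2\,\mathrm{poly}(n,\log2\Delta)$ solutions of subproblem $i$. On return, the affine function $z\mapsto\varphi_i(\hat\lambda)-z\cdot\hat\lambda$ is a minorant of $v_i$ that is exact at $y$, and

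$$m_i(\lambda)\le v_i(y)+y\cdot\lambda\quad\text{for all }\lambda. \tag{3.4}$$

*Proof.* See Appendix.

***D. Surrogate Method with Variable Target Value:*** The method keeps a scalar $t\ge0$ and a vector $\theta\in\mathbb R^n$, both common to all parts. For each part it keeps an affine subspace $F_i$ and a minorant $\ell_i\le v_i$ that is a maximum of affine functions. Put

$$C_i=C\cap F_i,\qquad U_i(y)=t\,\ell_i(y)+\theta\cdot y,\qquad W_i=\int_{C_i}\exp\Big(\min_{C_i}U_i-U_i(y)\Big)\,dy. \tag{3.5}$$

The integral uses Lebesgue measure on $F_i$, or unit mass if $F_i$ is a point. Let $\pi_i$ be the probability measure on $C_i$ with density proportional to $e^{-U_i}$. It is log-concave.

For a log-concave measure on a $k$-dimensional affine subspace, with mean $\bar y$ and covariance $\Sigma$, define its *test points* as
$$\bar y\pm\tfrac1{200}\Sigma^{1/2}e_j,\qquad j=1,\dots,k,$$
where the $e_j$ form an orthonormal basis of the subspace's directions. If $k=0$, the only test point is $\bar y$. The following lemma explains why old test points remain useful.

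**Lemma 3.** There is an absolute constant $c_0>0$ with the following property. Let $\pi^0$ and $\pi$ be log-concave probability densities on the same affine subspace of $\mathbb R^n$, at total variation distance at most $\varepsilon=c_0/n$. The set $P$ of test points of $\pi^0$ lies in the support of $\pi^0$. For every finite, $\pi$-integrable convex function $X$ on the subspace,

$$\mathbb E_\pi X-\min_P X\ \ge\ \frac{1}{500\sqrt n}\,\mathbb E_\pi\big|X-\mathbb E_\pi X\big|. \tag{3.6}$$

*Proof.* See Appendix.

Let $L$ be the least positive integer with $e^{L-1}>n!\,Q^{n+1}(4nIL)^n$, and put $B=4nIL$. Then $L=O(n^4\log 2nI\Delta)$.

Part $i$ is *thin* if $W_i\le e^{-L}$. It is *stale* if it has not been refreshed since $F_i$ was last set, or if $\pi_i$ is at total variation distance at least $\varepsilon$ from a recorded measure $\pi_i^0$.

**Exact Surrogate Method**

*Step 0 (Initialization).* Set $t=0$, $\theta=0$, $F_i=\mathbb R^n$ and $\ell_i\equiv q_i(0)$.

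*Step 1 (Re-solve selected parts).* Repeat the following until no part is thin or stale, giving priority to Step 1.1.

*Step 1.1 (Reduce a thin part).* Replace $F_i$ by the affine hull of the points of denominator at most $Q$ in
$$Y_i=\{y\in C_i:\ U_i(y)\le\min_{C_i}U_i+B\}.$$

*Step 1.2 (Refresh a stale part).* Record $\pi_i^0=\pi_i$, and let $P_i$ be its set of test points. Run PART$(i,y)$ for each $y\in P_i$, and include the resulting minorants in $\ell_i$. Thus $\ell_i=v_i$ on $P_i$.

*Step 2 (Update the target value).* Compute the target

$$u=\sup_\lambda\Big\{\sum_i\min_{y\in P_i}\big[v_i(y)+y\cdot\lambda\big]-M'\cdot\lambda\Big\}. \tag{3.7}$$

If $u$ is finite, let $\tau=1$ and let $\zeta$ be a maximizer. Otherwise, let $\tau=0$ and choose $\zeta$ with $\sum_i\min_{y\in P_i}\zeta\cdot y>\zeta\cdot M'$. Put $X_i(y)=\tau\ell_i(y)+\zeta\cdot y$. If $\min_{C_i}X_i=\min_{P_i}X_i$ for all $i$, stop.

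*Step 3 (Move).* Move $(t,\theta)$ along the ray with direction $(\tau,\zeta)$ until some part first becomes thin or stale. Go to Step 1.

**Proposition 2.** The method stops with $u=v^*$ after at most $O(n^8I\log 2nI\Delta)$ calls of PART.

*Proof.* See Appendix.

*Remark:* Steps 2 and 3 solve no subproblems. The same potential decrease pays for the movement of all the measures $\pi_i$, and a part is re-solved only after its own measure has moved by $\varepsilon$ or its dimension has dropped. This is the source of the nearly linear bound.

## 4. Obtaining Exact Solutions

When the method stops, let $\lambda^*$ maximize $\sum_i m_i(\lambda)-M'\cdot\lambda$.

**Theorem 1.** Assume (A1) and (A2). With probability one, the method stops and the following statements hold.

(i) The point $\lambda^*$ is an optimal multiplier for (2.2), and $q^*=\sum_i m_i(\lambda^*)-M\cdot\lambda^*$.

(ii) The schedules generated during the run can be mixed into an optimal solution of the convexified problem.

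The expected number of subproblem solutions is at most
$$I\log(2I)\,\Delta^2\,\mathrm{poly}(n,\log 2\Delta),$$
where the polynomial is universal. The bound does not depend on the costs, on $u^1$, or on the sizes of the sets $S_i$.

*Proof.* The bound of Proposition 1 holds conditionally on the past at each call. Together with Proposition 2, it gives the count.

By (3.4), (3.7) and $u=v^*$, we have $\sum_i m_i(\lambda)-M'\cdot\lambda\le v^*$ for all $\lambda$. Since $m_i\ge\varphi_i$, the maximizer in (3.3) also maximizes this model, and the two functions agree there. By Lemma 2(ii), the model has only one maximizer, so that point is $\lambda^*$. By the same lemma, $\lambda^*$ maximizes both $\sum_i\varphi_i(\lambda)-M\cdot\lambda$ and $\sum_i m_i(\lambda)-M\cdot\lambda$. This proves (i).

Let $q'\ge q$ be the dual function restricted to the generated schedules. On the box, $q'(\lambda)\le\sum_i m_i(\lambda)-M\cdot\lambda\le q^*$. Since $u^1>q^*$, Lemma 1 gives $q'\le q^*$ on the whole orthant. Thus $\max q'=q^*$, and linear programming duality proves (ii). ∎

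## 5. Lower-Bound Examples

A method that returns $q^*$ must solve every subproblem at least once, because lowering all costs of one part by a constant changes $q^*$. The factor $I$ is therefore necessary. Two examples show that part-level information and randomization are also necessary. Both use costs of unrestricted precision, and $u^1=1$.

### Example 1

*Let $n=\Delta=1$ and $I=2T$. Consider a possibly randomized method that sees only $q(\lambda)$ and a subgradient of $q$. If it finds an optimal multiplier with probability at least $1/2$ on every instance, then in the worst case it needs $T$ evaluations of $q$, that is, $I^2/2$ subproblem solutions.*

Take a small $\epsilon\le1/4$ and independent $r_k$ uniform on $[-1,1]$. Put $\mu_0=1$, $\mu_k=\mu_{k-1}+\epsilon^kr_k$ and $b_k=T\sum_{j=k+1}^T\epsilon^j$. Define

$$q(\lambda)=\min_{1\le k\le T}\{b_k-(T+1-k)|\lambda-\mu_k|\}.$$

This concave function has integer slopes running from $T$ to $-T$. It therefore equals a constant plus $\sum_{i=1}^{2T}\min(\beta_i,\lambda)-T\lambda$ for suitable $\beta_i$. Hence it is the dual function of $2T$ parts with 0–1 usage and capacity $T$. Its unique maximizer is $\mu_T$.

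If $|\lambda-\mu_k|>2b_k$, every term with index above $k$ is strictly larger than term $k$. The answer at $\lambda$ then depends only on $r_1,\dots,r_k$. For a query determined by $r_1,\dots,r_{k-1}$, this condition fails with probability at most $4T\epsilon$.

Fix the method's random choices and use induction. Except with probability $4T^2\epsilon$, its output after $T-1$ evaluations equals a function of $r_1,\dots,r_{T-1}$. Such a function equals $\mu_T$ with probability zero. Taking $\epsilon$ small proves the claim.

### Example 2

*For $I=2$ and $\Delta=1$, every deterministic method that finds an optimal multiplier needs at least $2^{n-1}$ subproblem solutions on some instance.*

Take unit capacities and two identical parts. A schedule $x\in\{\pm1\}^n$ has usage $(x+\mathbf 1)/2$ and cost $c(x)/2$. Then $q(\lambda)=\min_x\{c(x)+x\cdot\lambda\}$, and a subproblem solution returns a minimizer of this expression.

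An adversary fixes the costs of the schedules it has returned. Every other schedule has cost $b-x\cdot\mu$, where $(\mu,b)$ ranges over a nonempty open set $O$, initially $(1,2)^n\times(0,1)$. Two properties are maintained throughout $O$:

- Each past answer is a minimizer, and is strictly better at its query than every unreturned schedule.
- Each returned schedule satisfies $c(x)+x\cdot\mu>b$.

At a new query, choose a point of $O$ at which no unreturned schedule ties with any other schedule. Return a minimizer for that point, and shrink $O$ to a small neighborhood of it. If the minimizer $x$ is new, fix its cost and intersect $O$ with the half-space $c(x)+x\cdot\mu>b$. The chosen point lies on the boundary of this half-space, so $O$ remains nonempty and both properties persist.

After fewer than $2^{n-1}$ queries, some pair $\pm x$ is unreturned. Then $q^*=b$, and every maximizer satisfies $x\cdot\lambda=x\cdot\mu$. No single output satisfies this equation for all points of $O$.

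## 6. Conclusions

For bounded integer resource usage, the limiting convergence of [1] can be replaced by exact termination of a randomized surrogate method. No distance bound is needed, and the expected number of subproblem solutions is independent of the costs and nearly linear in the number of parts.

The result concerns subproblem solutions only. The degree in $n$ is large, no numerical performance is claimed, and an efficient implementation of the coordinating steps is left open.

## Appendix

**Proof of Lemma 1.** We use the sensitivity theorem of [20]. Let $A$ be an integer matrix with $n$ columns and subdeterminants at most $\beta$ in absolute value. If $A\lambda\le b$ and $A\lambda\le b'$ are both solvable, then each solution of the first system is within $n\beta\|b-b'\|_\infty$, in the maximum norm, of a solution of the second.

The conditions $\lambda\ge0$ and $q'(\lambda)\ge w$ form such a system, with $\beta\le(2nI\Delta)^n$. If $w\le q'(0)$, take $\lambda=0$. Otherwise, compare with the system for the level $q'(0)$, which $\lambda=0$ solves. The right-hand sides differ by at most $u^1-q(0)$. ∎

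**Proof of Lemma 2.** Consider all hyperplanes spanned by integer points of the cube. Each has an equation $\alpha\cdot z=\beta$ with integer coefficients and $\|\alpha\|_\infty\le A=(2nJ)^n$. They divide the cube into closed full-dimensional cells, whose vertices have denominator at most $V=(nA)^n$.

Choose a cell containing $y$, and let $y'$ be the average of $n+1$ affinely independent vertices of that cell. Its denominator is at most $Q_J=(n+1)V^{n+1}$.

For each hyperplane, the values of $\alpha\cdot z-\beta$ at these vertices do not have opposite signs, and at least one is nonzero. Hence $y'$ is at distance at least
$$\sigma_J=\frac1{(n+1)V\sqrt nA}$$
from every hyperplane.

A polytope as in (i) is therefore full-dimensional, since otherwise it would lie in one of the hyperplanes. Its facets lie in the hyperplanes, so it contains both the cell and the ball. This proves (i).

For (ii), a maximizer $\lambda^*$ exists because $p$ is polyhedral. The point $y'$ lies in the convex hull of the slopes active at $\lambda^*$. By (i), this hull contains the ball, which gives the inequality. It also contains $y$, which gives the last statement. ∎

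**Proof of Proposition 1.** On return, $\hat\lambda$ maximizes both $p$ and $m_i(\lambda)-y'\cdot\lambda$, and $m_i(\hat\lambda)=\varphi_i(\hat\lambda)$. Lemma 2(ii), applied to $\varphi_i$ and to $m_i$, gives the assertions about $v_i$.

In Step 3, the set $\Lambda$ lies between the balls of radii $\delta/\Gamma$ and $4\delta/\sigma$ about $\bar\lambda$. Thus one cycle through Steps 1–3 costs an expected $\mathrm{poly}(n,\log D)$ subproblem solutions. It remains to bound the expected number of cycles.

*(a) Normalization.* In this proof, $\lambda^*$ denotes the maximizer of $p$. Keep only the lowest piece of each slope $a$, and let $s_a\ge0$ be the amount by which it exceeds $\varphi_i$ at $\lambda^*$. Call $s_a$ its *slack*. For $\eta>0$, put

$$h_\eta(z)=\frac{p^*-p(\lambda^*+\eta z)}{\eta}=\max_a\Big\{(y'-a)\cdot z-\frac{s_a}{\eta}\Big\},\qquad K_\eta=\{h_\eta\le1\}. \tag{A.1}$$

Then $\sigma\|z\|\le h_\eta(z)\le\Gamma\|z\|$. As $\eta$ decreases, $h_\eta$ does not increase and $K_\eta$ grows.

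The *scale* of a cycle is $\eta=p^*-w\in[\delta,2\delta]$, so that $\Lambda=\lambda^*+\eta K_\eta$. The scales of successive cycles decrease.

Call a trial *ideal* if $\nu$ and $\nu'$ are exactly uniform. Write
$$z_0=\frac{\lambda_0-\lambda^*}{\eta},\qquad \alpha=\frac H\eta=h_\eta(z_0)-1,\qquad \rho=\frac\varrho\eta,\qquad z=z_0+\rho r .$$
We have $\|z_0\|\le3/\sigma$ and $\alpha\le3D$. When $\alpha>0$, we also have $\Gamma\|z\|<4D$.

*(b) An ideal trial blocks each direction.* Fix $d\ne0$. We show that, with probability at least $1/(6n)$, a piece is stored whose slope satisfies $(a-y')\cdot d<0$.

For $\nu\in\Lambda$, let $T(\nu)=\max\{s:\nu+sd\in\Lambda\}$, and let $F$ be the distribution function of $T(\nu)$ for uniform $\nu$. Up to normalization, $F(s)$ is the integral of $\min(s,\text{chord length})$ over the chords of $\Lambda$ parallel to $d$, with lengths measured in units of $d$. Thus $F$ is continuous and concave on $[0,\infty)$, with $F(0)=0$.

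Given $\nu'$, the point $\lambda_0$ is uniform on a body of volume $(1+1/n)^n\operatorname{vol}\Lambda$. This body contains $\Lambda+sd$ for $s=T(\nu')/n$. The set $(\Lambda+sd)\setminus\Lambda$ has volume $F(s)\operatorname{vol}\Lambda$, and $F(s)\ge F(T(\nu'))/n$. Since $F(T(\nu'))$ has mean $1/2$, the point $\lambda_0$ falls in this set with probability at least $1/(2en)\ge1/(6n)$.

In that event $H>0$. The stored piece, regarded as a piece of $p$, has value at most $p(\lambda_0)+4nG\varrho<w$ at $\lambda_0$. Its value at $\lambda_0-sd\in\Lambda$ is at least $w$. Hence $(a-y')\cdot d<0$.

*(c) Most trials are regular.* Put $\alpha_0=1/(48n^2)$ and $\kappa=1/(48n^2G)$. Call a trial *regular* if $\alpha\ge\alpha_0$ and the largest term in (A.1) at $z$ exceeds all the others by more than $\kappa\rho$.

The density of $z_0$ is at most $1/\operatorname{vol}K_\eta$, and $\{h_\eta\le1+\alpha_0\}\subseteq(1+\alpha_0)K_\eta$. Therefore
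$$\Pr(0<\alpha<\alpha_0)\le(1+\alpha_0)^n-1\le\frac1{24n}.$$

Next, fix $z_0$, $\rho$ and all coordinates of $r$ except $r_k$. As a function of $r_k$, the maximum in (A.1) has at most $2G$ breakpoints. If a term whose slope differs in coordinate $k$ comes within $\kappa\rho$ of the largest term, then $r_k$ is within $\kappa$ of a breakpoint. Summing over $k$, the margin condition fails with probability at most $2nG\kappa=1/(24n)$.

*(d) A successful cycle reaches a smaller scale.* Let $\bar s=\bar s(\eta)$ be the least $s\ge0$ such that an ideal trial is regular with slack greater than $s$ with probability at most $1/(24n)$. There are finitely many slacks. Hence, if $\bar s>0$,

$$\Pr(\text{regular, with slack}\ge\bar s)\ge\frac1{24n}. \tag{A.2}$$

Call a regular trial with slack at most $\bar s$ *useful*. By (b) and (c), for each $d\ne0$, an ideal trial is useful and has $(a-y')\cdot d<0$ with probability at least $1/(24n)$.

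Call the cycle *successful* if $0$ lies in the convex hull of the vectors $a-y'$ of its useful trials. Suppose that the cycle fails and has some useful trial. The minimum-norm point $d$ of this hull is determined by at most $n$ trials, and every useful trial has $(a-y')\cdot d>0$.

Take a union bound over all sets of at most $n$ trials, using a fixed $d$ for the empty set. For ideal trials, the failure probability is at most $(N+1)^n(1-\frac1{24n})^{N-n}\le1/4$. Inexact sampling adds at most $1/4$. Each cycle thus succeeds with conditional probability at least $1/2$.

After a success, Lemma 2(i) gives
$$m_i(\lambda)-y'\cdot\lambda\le p^*+\bar s-\sigma\|\lambda-\lambda^*\|.$$
In the next Step 1, therefore, $\hat u\le p^*+\bar s$ and $\|\hat\lambda-\lambda^*\|\le\bar s/\sigma$. It follows that $\hat u-p(\hat\lambda)\le2D\bar s$. Either the procedure stops, or $\bar s>0$ and the next scale is at most $\bar s/(4D)$.

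*(e) Counting successes.* Let $\eta_1>\eta_2>\cdots$ be any finite decreasing sequence. Let $E_j$ be the event that a fresh ideal trial at scale $\eta_j$ is regular and has slack at least $4D\eta_{j+1}$. We claim that

$$\sum_j\Pr(E_j)=O(n^4G^2\log^2D). \tag{A.3}$$

Group the indices by $\lfloor\log_2\operatorname{vol}K_{\eta_j}\rfloor$. There are at most $n\log_2D+2$ groups. Fix one group, and let $\bar K$ be its largest body. Describe a trial by the two normalized sample points, together with $\rho$ and $r$.

On regular trials, the law of these variables is at most $8$ times the following product measure, which does not depend on $j$:

- two uniform points of $\bar K$;
- the measure $d\rho/\rho$ on $[\frac{\alpha_0}{16nG},\frac{3D}{8nG}]$;
- a uniform $r\in[-1,1]^n$.

The factor $4$ comes from the two volumes. The factor $2$ comes from the conditional density of $\rho$, which is at most $2/\rho$. The product measure has total mass $\ln(6D/\alpha_0)=O(\log D)$.

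Now fix a point of this product space, and hence fix $z_0$, $\rho$ and $z$. If the point belongs to $E_j$, then $8nG\rho\le h_{\eta_j}(z_0)-1\le16nG\rho$. Consequently,
$$h_{\eta_j}(z)\in[\,1+6nG\rho,\ 1+18nG\rho\,].$$

At scale $\eta_{j+1}$, the formerly largest term is at most $\Gamma\|z\|-4D<0$, so it is no longer largest. The other terms have not increased. Regularity then gives
$$h_{\eta_{j+1}}(z)\le h_{\eta_j}(z)-\kappa\rho.$$
The point therefore belongs to at most $12nG/\kappa+1=O(n^3G^2)$ of the events $E_j$. Integrating, and summing over the groups, proves (A.3).

Apply (A.3) to any finite initial part of the sequence of scales actually generated. By (A.2) and (d), each successful cycle after which the procedure continues contributes at least $1/(24n)$. There are thus at most $O(n^5G^2\log^2D)$ successes on every run.

The expected number of cycles that reach Step 3 is at most twice this bound. Since $\log D=O(n^2\log2nG)$, the proposition follows. ∎

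**Proof of Lemma 3.** We use two facts about log-concave densities [22].

- If the density is isotropic, a half-space whose boundary is within distance $s$ of the mean has probability at least $1/e-s$.
- Every linear function $Z$ satisfies $\mathbb EZ^4\le C_1(\mathbb EZ^2)^2$, with $C_1$ an absolute constant.

The first fact, applied to $\pi^0$, shows that its test points lie in its support. The case of a single point is trivial. Otherwise, choose coordinates in which $\pi$ is isotropic with mean zero.

For any function $f$, the Cauchy–Schwarz inequality gives
$$|\mathbb E_\pi f-\mathbb E_{\pi^0}f|\le\sqrt{2\varepsilon}\,\big(\mathbb E_\pi f^2+\mathbb E_{\pi^0}f^2\big)^{1/2}.$$
Let $Z$ be the coordinate along a unit vector. Taking $f=Z^2$ gives
$$|\mathbb E_{\pi^0}Z^2-1|\le\sqrt{2\varepsilon C_1}\,(1+\mathbb E_{\pi^0}Z^2).$$
Taking $f=Z$ then bounds the mean. For small enough $c_0$, the mean of $\pi^0$ has norm at most $1/(800\sqrt n)$, and its covariance has eigenvalues in $[1/2,2]$.

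It follows that $P$ lies in the ball of radius $1/80$ about $0$. Its convex hull contains the ball about $0$ of radius
$$\frac1{200\sqrt{2n}}-\frac1{800\sqrt n}\ \ge\ \frac1{500\sqrt n}.$$

Write $X(y)=X(0)+g\cdot y+\psi(y)$, where $g$ is a subgradient at $0$. Then $\psi$ is convex and nonnegative, with $\psi(0)=0$.

If $\|y\|\le1/10$, then $\psi\ge\psi(y)$ on a half-space whose boundary contains $y$. That half-space has probability at least $1/4$, so $\psi(y)\le4\mathbb E_\pi\psi$. For $y\in P$, convexity now gives $\psi(y)\le\psi(8y)/8\le\mathbb E_\pi\psi/2$. Therefore
$$\mathbb E_\pi X-\min_PX\ \ge\ \tfrac12\mathbb E_\pi\psi+\max_{y\in P}(-g\cdot y)\ \ge\ \tfrac12\mathbb E_\pi\psi+\frac{\|g\|}{500\sqrt n}.$$
Since $\mathbb E_\pi|X-\mathbb E_\pi X|\le2\mathbb E_\pi\psi+\|g\|$, inequality (3.6) follows. ∎

**Proof of Proposition 2.** Define

$$\Xi=\sum_i\Big[t\,v_i(y_i^*)+\theta\cdot y_i^*-\min_{C_i}U_i\Big],$$
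$$\Psi=\Xi+\sum_i\Big[\max(\log W_i,-L)+L+2L\dim F_i\Big].$$

We show by induction over the operations that $y_i^*\in C_i$ for all $i$, and that $\Psi$ never increases.

We have $W_i\le(2G\sqrt n)^n\le e^L$, so $\max(\log W_i,-L)+L$ lies in $[0,2L]$. Initially $\Xi=0$, and hence $\Psi\le B$. As long as the induction hypothesis holds, every summand of $\Xi$ is nonnegative, and

$$0\le U_i(y_i^*)-\min_{C_i}U_i\le\Xi\le\Psi\le B. \tag{A.4}$$

We also use the identity

$$\Xi+\sum_i\log W_i=t\,v^*+\theta\cdot M'+\sum_i\log\int_{C_i}e^{-U_i}. \tag{A.5}$$

*(a) Reduction.* By (A.4), $y_i^*\in Y_i$, so the new subspace contains $y_i^*$.

Let $k=\dim F_i$ before the reduction. We have $k\ge1$, since $W_i=1$ when $k=0$. Shrinking $Y_i$ by the factor $1/B$ about a minimizer of $U_i$ gives a set on which $U_i\le\min_{C_i}U_i+1$. Hence
$$\operatorname{vol}_kY_i\le eB^kW_i\le e^{1-L}B^n<\frac1{n!\,Q^{n+1}}.$$

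A nondegenerate $k$-simplex whose vertices have denominator at most $Q$ has volume at least $1/(k!\,Q^{k+1})$. Indeed, a nonzero maximal minor of its edge matrix is an integer divided by the product of the $k+1$ denominators. Thus the dimension drops.

The quantity $\Xi$ does not increase. The term $2L\dim F_i$ falls by at least $2L$, which covers any increase in the term containing $W_i$. So $\Psi$ does not increase, and there are at most $nI$ reductions.

*(b) Refresh.* The part is not thin beforehand. Raising $\ell_i$ multiplies $\int_{C_i}e^{-U_i}$ by some $\beta\le1$, and does not increase $\Xi$. By (A.5), $\Psi$ does not increase.

If the part is not thin afterwards, $\Psi$ falls by $-\log\beta$. The old and new measures have common mass at least $\beta$. Their total variation distance is therefore at most $1-\beta\le-\log\beta$.

*(c) Target and stopping test.* By duality, a finite $u$ in (3.7) is the cost of a mixture of test points with total usage $M'$. Hence $u\ge v^*$. Since $\ell_i=v_i$ on $P_i$, Step 2 gives

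$$\sum_i\min_{P_i}X_i\ \ge\ \tau v^*+\zeta\cdot M', \tag{A.6}$$

with equality only if $\tau=1$ and $u=v^*$.

If the stopping test holds, the left side of (A.6) is at most $\sum_iX_i(y_i^*)\le\tau v^*+\zeta\cdot M'$. So equality holds, and $u=v^*$.

*(d) Move.* Let $s$ parametrize the ray. Before the move ends, no part is thin or stale. By (A.5), (A.6) and Lemma 3,

$$\frac{d\Psi}{ds}=\tau v^*+\zeta\cdot M'-\sum_i\mathbb E_{\pi_i}X_i\ \le\ -\frac1{500\sqrt n}\sum_i\mathbb E_{\pi_i}\big|X_i-\mathbb E_{\pi_i}X_i\big|.$$

The derivative of the density of $\pi_i$ is $-(X_i-\mathbb E_{\pi_i}X_i)\pi_i$. Its speed in total variation is thus $\frac12\mathbb E_{\pi_i}|X_i-\mathbb E_{\pi_i}X_i|$. The sum of the distances traveled by all the measures is therefore at most $250\sqrt n$ times the decrease of $\Psi$.

The move ends at a finite $s$. Because the stopping test failed, some part has $\min_{C_i}X_i<\min_{P_i}X_i$. Along an infinite ray, $\mathbb E_{\pi_i}X_i$ would tend to $\min_{C_i}X_i$. But Lemma 3 keeps it at least $\min_{P_i}X_i$ while the part is not stale. This completes the induction.

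*(e) Counting.* At most $(n+1)I$ refreshes are the first for their part, or the first after a reduction. Before any other refresh, the part's measure has traveled at least $\varepsilon$ since $\pi_i^0$ was recorded, with no reduction in between. That travel is charged to the decrease of $\Psi$ by (b) and (d).

Since $\Psi$ decreases by at most $B$ in total, the number of refreshes is at most
$$(n+1)I+250\sqrt n\,B/\varepsilon=O(n^{5/2}IL).$$
Every move is followed by a reduction or a refresh, so the method stops. Each refresh makes at most $2n$ calls of PART, and $L=O(n^4\log 2nI\Delta)$. This gives the stated bound. ∎
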